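\documentclass[12pt]{article}
\usepackage[letterpaper, margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{indentfirst}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\independent}{\perp \!\!\! \perp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newlist{assenumerate}{enumerate}{1}
\setlist[assenumerate]{label=\alph*., font=\bfseries}

\title{\Large Distributional treatment effect without diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The distribution of a treatment effect depends on two potential outcomes that are never observed together. \citet{Shin} states that their joint distribution is identified from two proxy variables when the outcomes are independent given a latent variable, which may be discrete or continuous. The proof rests on spectral decomposition theorems. I give a short proof that uses one linear equation and iterated expectations. For a discrete latent variable, it yields the full theorem, with one assumption fewer and a closed-form formula. For a continuous latent variable, I show that the theorem is false as stated: two models can satisfy every assumption, generate the same data, and have different variances of treatment effect. The same short proof covers the continuous case once the linear equation is solvable. Solvability is a property of the observed distribution, and it holds whenever the operators to be diagonalized are bounded.
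\end{abstract}

\noindent \textbf{Keywords}: distributional treatment effect, proximal inference, bridge function, completeness, finite mixture.

\section{Introduction}\label{sec:intro}

An experiment reveals one potential outcome per unit. With a binary treatment $D$, we see
\[
Y = D \cdot Y(1) + (1-D) \cdot Y(0),
\]
and randomization gives us the distribution of $Y(1)$ and that of $Y(0)$. It does not tell us how many units gain from treatment, or how dispersed the gains are. Such distributional treatment effect (DTE) parameters require the joint distribution of $Y(1)$ and $Y(0)$.

\citet{Shin}, following \citet{CHH}, attributes all dependence between the potential outcomes to a latent variable $U$, for which two proxies $X$ and $Z$ are available. The main result there, Theorem 1, states that the distribution of $\big(Y(1),Y(0),D,X,Z\big)$ is identified. Its proof diagonalizes an observed operator in each treatment arm, citing \citet{H2008} for discrete $U$ and \citet{HS2008} for continuous $U$. It then matches the latent labels across arms and recovers the distribution of $U$.

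The goal of this paper is a proof that needs none of these steps. Take a function $\phi(Y(1),X)$. In the treated arm, we can look for a function $h(X)$ with the same conditional mean given $Z$. If $Z$ is informative enough, the two functions also have the same conditional mean given $U$. They are then interchangeable inside any expectation involving $Y(0)$, $D$ and $Z$. Since $h(X)$ and $Y(0)$ are observed together in the untreated arm, that expectation is identified.

For discrete $U$, this argument proves the theorem at full strength and does not use the assumption of distinct eigenvalues. For continuous $U$, I do not prove the theorem as stated, because it is false. Theorem \ref{thm:counter} gives a counterexample with a randomized treatment, a uniform $U$, and conditional mean outcomes that are linear and increasing in $U$. Instead, I prove the continuous case under the added condition that $h$ exists for sufficiently many $\phi$. The counterexample shows that this condition cannot be dropped.

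The method comes from the proximal inference literature. The function $h$ is an outcome bridge function, and passing from $Z$ to $U$ by completeness is the argument of \citet{MGT}. The closest work is \citet{MSU}. For discrete $U$, they apply such linear equations recursively to products of the outcome and a proxy, and identify the moments of $\E[Y(1)-Y(0) \,|\, U]$ without recovering the mixture. \citet{Schott} introduces bridge functions that retain the proxies and identifies their joint distribution with a single potential outcome. Computing joint probabilities from observed matrices while bypassing latent parameters is also the idea of observable operator models: see \citet{J2000,HKZ}. What I add to these works is the observation that one bridge equation per arm delivers the entire joint distribution in Shin's theorem.

This paper also relates to the literature on latent structure models: \citet{K1977,H2008,HS2008,AMR}. \citet{GOS} compare its decomposition methods with bridge methods, and note that the usual rank conditions imply the existence of a bridge function in discrete models. Proposition \ref{prop:bounded} gives a continuous counterpart. I am not aware of an earlier counterexample like Theorem \ref{thm:counter}.

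Section \ref{sec:model} lists the assumptions. Section \ref{sec:id} states the identification result and the counterexample, and Section \ref{sec:imp} gives the closed-form formula. All proofs are in the Appendix, where the proof of the identification result can be read on its own.

\section{Model}\label{sec:model}

A model is a joint distribution of $\big(Y(1),Y(0),D,X,Z,U\big)$, where $D \in \{0,1\}$, $U \in \mathcal{U} \subset \R$, and the other variables are real-valued. The econometrician knows the distribution of $(Y,D,X,Z)$. An object is identified under a set of assumptions if it is the same in any two models that satisfy them and share this observed distribution. Assumptions \ref{ass:assignment}-\ref{ass:rank} are those of \citet{Shin}, with the same numbering.

\begin{assumption}\label{ass:assignment}
$\big(Y(1),Y(0),X\big) \independent (D,Z) \mid U$.
\end{assumption}

\begin{assumption}\label{ass:condind}
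Conditionally on $U$, the three variables $Y(1)$, $Y(0)$, $X$ are independent.
\end{assumption}

\noindent Together, these make the four blocks $Y(1)$, $Y(0)$, $X$ and $(D,Z)$ independent given $U$. In particular,
\begin{align}
\big(Y(d),X\big) \independent \big(Y(1-d),D,Z\big) \mid U \qquad \text{for } d=0,1. \label{eq:split}
\end{align}

The discrete case adds one assumption.

\begin{assumption}\label{ass:discrete} For $d=0,1$:
\begin{assenumerate}
\item $\mathcal{U} = \{u^1,\dots,u^K\}$.
\item For some finite partitions $\{\mathcal{X}^m\}_m$ and $\{\mathcal{Z}^j\}_j$ of $\R$, the matrices
\[
\Gamma_X = \big[\Pr\{X \in \mathcal{X}^m \,|\, U=u^k\}\big]_{m,k}, \quad
\Lambda_d = \big[\Pr\{U=u^k \,|\, D=d, Z \in \mathcal{Z}^j\}\big]_{k,j}
\]
have rank $K$.
\item The $K$ conditional distributions of $Y(d)$ given $U$ are distinct.
\end{assenumerate}
\end{assumption}

The continuous case adds two. For a conditional density $f_{V|U}$, write $[L_{V|U}\,g](v) = \int_{\mathcal{U}} f_{V|U}(v|u) g(u)\,du$.

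\begin{assumption}\label{ass:continuous} For $d=0,1$:
\begin{assenumerate}
\item $\mathcal{U} = [0,1]$.
\item The densities $f_{Y(d)|U}$, $f_{X|U}$, $f_{U|D=d,Z}$, $f_U$ and $f_{Z|D=d}$ exist and are bounded.
\item $L_{X|U}$ and $L_{Z|D=d,U}$ are injective on $\mathcal{L}^1(\mathcal{U})$.
\item $\Pr\big\{f_{Y(d)|U}(Y|u) \neq f_{Y(d)|U}(Y|u') \,\big|\, D=d\big\} > 0$ whenever $u \neq u'$.
\end{assenumerate}
\end{assumption}

\begin{assumption}\label{ass:rank}
For some $d$ and some known functional $M$ on $\mathcal{L}^1(\R)$, the map $u \mapsto M f_{Y(d)|U}(\cdot|u)$ is continuously differentiable and strictly increasing.
\end{assumption}

\noindent Assumption \ref{ass:continuous}.c presupposes that $\Pr\{D=d \,|\, U\}>0$ almost surely, since $f_{Z|D=d,U}$ is otherwise undefined. I treat this as part of the assumption.\footnote{\citet{Shin} writes the domain of the operators as $\mathcal{L}^1(\R)$. The kernels are specified only for $u \in \mathcal{U}$, and the proof there uses injectivity on $\mathcal{L}^1(\mathcal{U})$.}

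\section{Identification}\label{sec:id}

Fix $d$ and a bounded Borel function $\phi$ on $\R^2$. I call a Borel function $h$ a \textit{bridge} for $\phi$ in arm $d$ if $\E|h(X)|<\infty$ and
\begin{align}
\E\big[\phi(Y,X) - h(X) \,\big|\, D=d, Z\big] = 0 \quad \text{almost surely}. \label{eq:bridge}
\end{align}
The functions may be complex-valued. Whether $h$ is a bridge depends only on the observed distribution, and so does the next assumption.

\begin{assumption}\label{ass:solvable} \textit{(solvability)}
For $d=0,1$, every member of some class $\Phi_d$ has a bridge in arm $d$, where the integrals $\int \phi \, d\mu$, $\phi \in \Phi_d$, determine any finite measure $\mu$ on $\R^2$.
\end{assumption}

\noindent For instance, $\Phi_d$ may consist of the indicators of lower quadrants, or of the functions $e^{\mathrm{i}(sy+tx)}$. The discrete case does not need this assumption, since there it follows from the rank of $\Gamma_X$.

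\begin{theorem}\label{thm:id}
Let Assumptions \ref{ass:assignment}-\ref{ass:condind} hold, together with either
\begin{enumerate}[label=(\roman*)]
\item Assumption \ref{ass:discrete}.a-b, or
\item Assumptions \ref{ass:continuous}.a-c and \ref{ass:solvable}.
\end{enumerate}
Then the distribution of $\big(Y(1),Y(0),D,X,Z\big)$ is identified. For any bridge $h$ for $\phi$ in arm $d$ and any Borel sets $B, C \subset \R$,
\begin{align}
&\E\big[\phi(Y(d),X)\, \one\{Y(1-d) \in B,\ D=1-d,\ Z \in C\}\big] \notag\\
&\hspace{35mm} = \E\big[h(X)\, \one\{Y \in B,\ D=1-d,\ Z \in C\}\big]. \label{eq:main}
\end{align}
\end{theorem}

\begin{proof}
See Appendix \ref{apdx:id}.
\end{proof}

\noindent Case (i) contains the discrete half of Shin's theorem. Neither $K$ nor the partitions need to be known. Case (ii) shows that the continuous half is correct at every observed distribution satisfying Assumption \ref{ass:solvable}. Assumptions \ref{ass:discrete}.c, \ref{ass:continuous}.d and \ref{ass:rank} serve to separate and label the latent types, and I use none of them. The remainder of this section concerns continuous $U$ only.

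\subsection{Solvability with a continuous latent variable}\label{subsec:solvable}

To compare Assumption \ref{ass:solvable} with the spectral argument, take $g \in \mathcal{L}^1(\R)$ vanishing where $f_{Z|D=d}$ vanishes, and let
\begin{align*}
[L_d\, g](x) &= \int f_{X|D=d,Z}(x|z) g(z)\,dz, \\
[L_{d,y}\, g](x) &= \int f_{Y,X|D=d,Z}(y,x|z) g(z)\,dz.
\end{align*}
That argument starts from $L_{d,y} L_d^{-1} = L_{X|U} \Delta_{d,y} L_{X|U}^{-1}$, where $\Delta_{d,y}$ is multiplication by $f_{Y(d)|U}(y|\cdot)$. It then appeals to the uniqueness of the spectral decomposition of a bounded operator. Assumption \ref{ass:continuous}.b bounds $\Delta_{d,y}$, but $L_{X|U}^{-1}$ is typically unbounded, and the product need not be bounded. When it is bounded, Theorem \ref{thm:id} already applies.

\begin{proposition}\label{prop:bounded}
Suppose that for $d=0,1$ there is a measurable function $c:\R \to [0,\infty)$ with $\|L_{d,y}\,g\|_1 \leq c(y) \|L_d\, g\|_1$ for all $y$ and all $g$ as above. Then Assumption \ref{ass:solvable} holds.
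\end{proposition}

\begin{proof}
See Appendix \ref{apdx:bounded}.
\end{proof}

Bridges can also be found directly. By \eqref{eq:split}, it is enough that $\E[h(X)\,|\,U]$ equal $w(U) := \E[\phi(Y(d),X)\,|\,U]$.

\begin{example} (linear factor model)
Let $Y(d) = \mu^d + \alpha^d U + \varepsilon^d$ and $X = \mu^X + \alpha^X U + \varepsilon^X$, with errors independent of each other and of $U$. Suppose that $\alpha^X \neq 0$ and that the characteristic function of $\varepsilon^X$ has no zeros. Take $\phi = e^{\mathrm{i}(sy+tx)}$ and $r = t + s\alpha^d/\alpha^X$. Then $w(U)$ is a multiple of $e^{\mathrm{i}r\alpha^X U}$, and $\E[e^{\mathrm{i}rX}\,|\,U]$ is a nonzero multiple of it. Hence a multiple of $e^{\mathrm{i}rx}$ is a bridge.
\end{example}

\begin{example} (nonlinear outcome)
Let $X = U + \varepsilon$, with $\varepsilon$ standard exponential and independent of $U$. Suppose that $\Pr\{Y(d) \leq y \,|\, U=u\}$ is Lipschitz in $u \in [0,1]$ for each $y$. If $\phi$ is the indicator of a lower quadrant, then $w$ is Lipschitz. Extend $w$ continuously by constants outside $[0,1]$. Then $h = w - w'$ is a bounded bridge, since $\int_u^\infty (w-w')(x)\, e^{u-x}\,dx = w(u)$.
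\end{example}

\subsection{Nonidentification without solvability}\label{subsec:counter}

The next theorem shows that Assumptions \ref{ass:continuous}-\ref{ass:rank} cannot take the place of Assumption \ref{ass:solvable}.

\begin{theorem}\label{thm:counter}
Fix distinct $\rho_1,\rho_2 \in (0,1)$. There are two models, indexed by $s=1,2$, that satisfy Assumptions \ref{ass:assignment}, \ref{ass:condind}, \ref{ass:continuous} and \ref{ass:rank} and have the same distribution of $(Y,D,X,Z)$, while in model $s$
\[
\Var\big(Y(1)-Y(0)\big) = \frac{1}{6} - \frac{\rho_s^2}{54}.
\]
In both models, $D$ is a fair coin independent of the other variables, $U$ is uniform on $[0,1]$, and $\E[Y(d)\,|\,U] = \frac12 + \frac{\rho_s}{6}(2U-1)$ for $d=0,1$.
\end{theorem}

\begin{proof}
See Appendix \ref{apdx:counter}.
\end{proof}

\noindent Injectivity asks that certain functions of $U$ span a dense subspace. I add these functions one at a time, alternating between the two models. At each step, equality of the observed distributions imposes only finitely many linear equations, and these can always be met. Both devices are familiar: the alternation is a back-and-forth construction, and complete distributions are built from orthogonal expansions in \citet{A2017}, for example.

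\vspace{3mm}
\noindent \textit{Remark 1.} Within a treatment arm, the two models factorize the same density of $(Y,X,Z)$ with different sets $\{f_{Y(d)|U}(\cdot|u)\}_{u \in \mathcal{U}}$. Thus, the step that fails in Shin's proof is the claim that this set is determined before any labeling. \citet{HS2008} place one of their injectivity conditions on the observed operator $L_{Z|X}$. Appendix \ref{apdx:counter} shows that the example can be made to satisfy that condition too. Their theorem also has a centering condition on $f_{X|U}$, which is not among Shin's assumptions and which I do not impose.

\section{Implementation}\label{sec:imp}

For discrete $U$, the bridge is explicit. Let
\[
H_d = \big[\Pr\{X \in \mathcal{X}^m \,|\, D=d, Z \in \mathcal{Z}^j\}\big]_{m,j},
\]
and let $H_d^+$ be its Moore-Penrose inverse. With $(Y',D',X',Z')$ an independent copy of $(Y,D,X,Z)$, define the weight
\[
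\omega_d = \sum_{j,m} \frac{[H_d^+]_{jm}}{\Pr\{D=d, Z \in \mathcal{Z}^j\}}\, \one\{D=d,\ Z \in \mathcal{Z}^j,\ D'=1-d,\ X' \in \mathcal{X}^m\}.
\]

\begin{proposition}\label{prop:formula}
Under Assumptions \ref{ass:assignment}-\ref{ass:condind} and \ref{ass:discrete}.a-b, for every bounded Borel function $\psi$,
\begin{align*}
&\E\big[\psi\big(Y(1),Y(0),D,X,Z\big)\big] \\
&\hspace{15mm} = \E\big[\omega_1\, \psi(Y,Y',0,X,Z') + \omega_0\, \psi(Y',Y,1,X,Z')\big].
\end{align*}
\end{proposition}

\begin{proof}
See Appendix \ref{apdx:formula}.
\end{proof}

\noindent For example, $\Pr\{Y(1)-Y(0) \leq \delta\} = \E\big[\omega_1 \one\{Y-Y' \leq \delta\} + \omega_0 \one\{Y'-Y \leq \delta\}\big]$. Proposition 1 of \citet{Shin} also gives a moment over pairs of units, with weights that depend on the latent matrices $\Lambda_d$. The weights here come from inverting observed matrices, so no mixture has to be fitted, and $\psi$ may depend on $Z$.

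\section{Conclusion}

The joint distribution of the potential outcomes can be identified by solving a linear equation in one treatment arm and using the solution in the other. For a discrete latent variable, the rank conditions guarantee a solution. For a continuous one, injectivity guarantees neither a solution nor identification. The counterexample does not affect the estimation theory in the main text of \citet{Shin}, which assumes a discrete latent variable.

I leave two questions open. One is a necessary and sufficient condition for identification in the continuous case. The other is how the sample analogue of Proposition \ref{prop:formula} compares with estimators that fit the mixture under nonnegativity constraints.

\clearpage
\appendix

\begin{center}
\LARGE{APPENDIX}
\end{center}

\section{Proofs}

\subsection[Proof for Theorem 1]{Proof for Theorem \ref{thm:id}}\label{apdx:id}

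Fix $d$. For bounded $\phi$ and integrable $h(X)$, let $R = \phi(Y(d),X) - h(X)$ and $v(U) = \E[R\,|\,U]$. By \eqref{eq:split},
\begin{align}
\E\big[R \,\big|\, U, Y(1-d), D, Z\big] = v(U). \label{eq:key}
\end{align}
Since $Y=Y(d)$ on $\{D=d\}$, the left side of \eqref{eq:bridge} equals $\E[v(U)\,|\,D=d,Z]$.

Firstly, $h$ is a bridge if and only if $v(U)=0$ almost surely. The `if' part is immediate. Conversely, let $\E[v(U)\,|\,D=d,Z]=0$. In case (i), averaging over each $\mathcal{Z}^j$ gives $\big(v(u^1),\dots,v(u^K)\big)\Lambda_d = 0$, and $\Lambda_d$ has rank $K$. In case (ii), let $g(u) = v(u)\Pr\{D=d\,|\,U=u\}f_U(u)$, which is integrable. Then $L_{Z|D=d,U}\,g$ is the density of the zero measure $C \mapsto \E[v(U)\one\{D=d, Z \in C\}]$, so $g=0$ by injectivity. In both cases, $v(U)=0$.

Secondly, Assumption \ref{ass:solvable} holds in case (i) as well. The rows of $\Gamma_X$ span $\R^K$, so for every $\phi$, some $h$ that is constant on each $\mathcal{X}^m$ gives $v=0$.

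Lastly, let $h$ be a bridge. Multiply \eqref{eq:key} by $\one\{Y(1-d) \in B, D=1-d, Z \in C\}$ and take expectations. Since $v(U)=0$, and $Y=Y(1-d)$ on $\{D=1-d\}$, we get \eqref{eq:main}. Two models with the same observed distribution have the same bridges, and hence the same right side in \eqref{eq:main}. As $\phi$ ranges over $\Phi_d$, they therefore agree on the finite measure
\[
S \mapsto \Pr\big\{(Y(d),X) \in S,\ Y(1-d) \in B,\ D=1-d,\ Z \in C\big\}.
\]
These probabilities, over all $B$, $C$ and $d$, determine the joint distribution. \qed

\subsection[Proof for Proposition 1]{Proof for Proposition \ref{prop:bounded}}\label{apdx:bounded}

Let $\Phi_d$ consist of the indicators of Borel rectangles $A \times E$ with $\int_A c(y)\,dy<\infty$. The sets $\{y: |y| \leq k,\ c(y) \leq k\}$ increase to $\R$, so $\Phi_d$ determines finite measures. For $\phi = \one_{A \times E}$ in this class, set
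\[
\ell(L_d\, g) = \int_A \int_E [L_{d,y}\,g](x)\,dx\,dy = \int \E[\phi(Y,X)\,|\,D=d,Z=z]\, g(z)\,dz.
\]
We have $|\ell(L_d\,g)| \leq \|L_d\,g\|_1 \int_A c(y)\,dy$, so $\ell$ is a well-defined bounded linear functional on the range of $L_d$. By the Hahn-Banach theorem and the duality of $\mathcal{L}^1$ and $\mathcal{L}^\infty$, there is a bounded Borel $h$ with
\[
\ell(L_d\,g) = \int h(x) [L_d\,g](x)\,dx = \int \E[h(X)\,|\,D=d,Z=z]\, g(z)\,dz.
\]
Since $g$ is arbitrary, comparing the two displays gives \eqref{eq:bridge}. \qed

\subsection[Proof for Theorem 2]{Proof for Theorem \ref{thm:counter}}\label{apdx:counter}

Write $\langle f,g \rangle = \int_0^1 fg$, and let $P_n$ be the Legendre polynomial of degree $n$ on $[0,1]$. Thus $P_0=1$, $P_1(u)=2u-1$, $|P_n| \leq 1$, and $P_n$ is orthogonal to every polynomial of lower degree. Superscripts $s=1,2$ index the models.

\begin{lemma}\label{lemma:sequences}
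There are four sequences of polynomials $(a_n^1)$, $(a_n^2)$, $(b_n^1)$, $(b_n^2)$, $n \geq 0$, such that each starts with the constant $1$, has strictly increasing degrees, and is dense in $C[0,1]$, and such that for all $n,m$,
\begin{align}
\langle a_n^1, b_m^1 \rangle = \langle a_n^2, b_m^2 \rangle, \qquad
\rho_1 \langle a_n^1, P_1 b_m^1 \rangle = \rho_2 \langle a_n^2, P_1 b_m^2 \rangle. \label{eq:match}
\end{align}
\end{lemma}

\begin{proof}
I build a list of pairs $(a_n^1,a_n^2)$ and a list of pairs $(b_m^1,b_m^2)$. Both start with $(1,1)$, which satisfies \eqref{eq:match} because $\langle 1,P_1 \rangle=0$. Two properties are maintained: \eqref{eq:match} holds for all pairs listed so far, and within each sequence, consecutive degrees rise by at least two.

Given a polynomial $p$ and $\eta>0$, we can append a pair $(a^1,a^2)$ with $\|a^1-p\|_\infty \leq \eta$ as follows. The finitely many polynomials $b_m^2$ and $P_1 b_m^2$ obtained so far have distinct degrees, so their Gram matrix is invertible. Hence, some polynomial $q$ in their span satisfies
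\[
\langle q, b_m^2 \rangle = \langle p, b_m^1 \rangle, \qquad
\rho_2 \langle q, P_1 b_m^2 \rangle = \rho_1 \langle p, P_1 b_m^1 \rangle
\]
for every listed $m$. Choose $N$ exceeding by at least two the degrees of $p$, $q$ and all listed polynomials, and append
\[
(a^1,a^2) = (p+\eta P_N,\ q+\eta P_N).
\]
Since $P_N$ is orthogonal to every listed $b_m^s$ and $P_1 b_m^s$, both properties persist.

The conditions \eqref{eq:match} are symmetric in $a$ and $b$, and in the two models. Thus the same step places a new term of any chosen one of the four sequences within $\eta$ of $p$. There are countably many choices of a sequence, a polynomial $p$ with rational coefficients, and $\eta \in \{1,\frac12,\frac13,\dots\}$. Carry out the step for each in turn. By the Weierstrass theorem, each sequence is dense.
\end{proof}

Let $\epsilon_0=1$. For $n \geq 1$, choose $\epsilon_n>0$ so that $\epsilon_n \|e_n\|_\infty \leq 4^{-n}$, where $(e_n)$ stands for any of the four sequences. In model $s$, let $U$ be uniform on $[0,1]$ and let $D$ be a fair coin independent of everything else. Given $U=u$, draw $Y(1)$, $Y(0)$, $X$ and $Z$ independently, with densities on $[0,1]$
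\begin{gather*}
f_{Y(d)|U}(y|u) = 1+\rho_s P_1(u)P_1(y), \\
f_{X|U}(x|u) = \sum_{n \geq 0} \epsilon_n a_n^s(u) P_n(x), \qquad
f_{Z|U}(z|u) = \sum_{m \geq 0} \epsilon_m b_m^s(u) P_m(z).
\end{gather*}
All three integrate to one, and the first is positive. The two series converge absolutely and uniformly, with values in $[\frac23,\frac43]$.

Firstly, both models satisfy the assumptions. Assumptions \ref{ass:assignment}, \ref{ass:condind} and \ref{ass:continuous}.a hold by construction. Assumption \ref{ass:continuous}.b holds by the bounds above, which also give $f_{U|D=d,Z} = f_{Z|U}/f_Z \leq 2$. For Assumption \ref{ass:continuous}.c, let $g \in \mathcal{L}^1(\mathcal{U})$ satisfy
\[
L_{X|U}\,g = \sum_{n \geq 0} \epsilon_n \langle a_n^s,g \rangle P_n = 0.
\]
Orthogonality of the $P_n$ gives $\langle a_n^s,g \rangle=0$ for all $n$, and $g=0$ because $(a_n^s)$ is dense in $C[0,1]$. The same argument applies to $L_{Z|D=d,U}=L_{Z|U}$. Assumption \ref{ass:continuous}.d holds because $f_{Y(d)|U}(y|u) \neq f_{Y(d)|U}(y|u')$ whenever $u \neq u'$ and $y \neq \frac12$. Assumption \ref{ass:rank} holds with $Mf=\int_0^1 y f(y)\,dy$, since $\E[Y(d)\,|\,U] = \frac12+\frac{\rho_s}{6}P_1(U)$.

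Secondly, the observed distributions agree. Integrating out $u$, the density of $(Y,X,Z)$ in either arm is
\[
\sum_{n,m \geq 0} \epsilon_n \epsilon_m P_n(x) P_m(z) \Big( \langle a_n^s,b_m^s \rangle + P_1(y)\, \rho_s \langle a_n^s,P_1 b_m^s \rangle \Big),
\]
which does not depend on $s$, by \eqref{eq:match}.

Lastly, each $Y(d)$ is uniform and has variance $\frac{1}{12}$. By conditional independence,
\[
\mathrm{Cov}\big(Y(1),Y(0)\big) = \Var\Big(\frac{\rho_s}{6}P_1(U)\Big) = \frac{\rho_s^2}{108}.
\]
This gives the stated variance of $Y(1)-Y(0)$. \qed

\vspace{3mm}
\noindent \textit{Proof of the claim in Remark 1.} Choose the $\epsilon_n$ recursively. Given $\epsilon_0,\dots,\epsilon_N$, let $\delta_N$ be the minimum of $\|\sum_{n \leq N} c_n \epsilon_n e_n\|_\infty$ over the four sequences and over $\max_{n \leq N}|c_n|=1$. Then $\delta_0=1$, and $\delta_N>0$ because the degrees are distinct. Require $\epsilon_n\|e_n\|_\infty \leq 4^{-n}\min_{N<n}\delta_N$ for $n \geq 1$. If $\sum_n c_n\epsilon_n e_n=0$ with $\sup_n|c_n| \leq 1$, then
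\[
\delta_N \max_{n \leq N}|c_n| \leq \sum_{n>N}\epsilon_n\|e_n\|_\infty \leq 4^{-N}\delta_N \quad \text{for all } N,
\]
so every $c_n$ is zero. By scaling, the same holds for any bounded sequence $(c_n)$. Now, for $g \in \mathcal{L}^1[0,1]$,
\[
L_{Z|X}\,g := \int_0^1 f_{Z|X}(\cdot|x)g(x)\,dx = L_{Z|U}\Big(\sum_{n \geq 0} c_n\epsilon_n a_n^s\Big), \qquad c_n=\langle P_n,g/f_X \rangle,
\]
and $(c_n)$ is bounded. If $L_{Z|X}\,g=0$, injectivity of $L_{Z|U}$ makes the sum vanish. Hence all $c_n$ are zero and $g=0$. The same argument applies to $L_{X|Z}$. \qed

\subsection[Proof for Proposition 2]{Proof for Proposition \ref{prop:formula}}\label{apdx:formula}

By Assumption \ref{ass:assignment}, $H_d=\Gamma_X\Lambda_d$. The factors have full column rank and full row rank respectively, so $H_d^+=\Lambda_d^+\Gamma_X^+$ and $\Lambda_d H_d^+\Gamma_X=\mathbf{I}_K$. Let $\gamma$ be the row vector with entries $\E[\phi(Y(d),X)\,|\,U=u^k]$. Then $r=\gamma\Lambda_d$ has entries $\E[\phi(Y,X)\,|\,D=d,Z \in \mathcal{Z}^j]$. Let $h$ equal $[rH_d^+]_m$ on $\mathcal{X}^m$. Its conditional means given $U$ form the vector $rH_d^+\Gamma_X=\gamma$, so $h$ is a bridge. With this $h$, the right side of \eqref{eq:main} is
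\[
\E\big[\omega_d\,\phi(Y,X)\,\one\{Y' \in B,\ Z' \in C\}\big].
\]
This proves the formula when $\psi$ is the indicator of a rectangle. Both sides are integrals of $\psi$ against finite signed measures, so the formula extends to all bounded Borel $\psi$. \qed

\end{document}
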